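# The Weight of a Decision Tree is a Sum of Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare showed that the spectral norm of a decision tree, with arbitrary boolean functions at its nodes and leaves, is at most a recursively defined *weight*. This note gives a proof that needs no lemmas and contains one inequality. The tree and its weight are two evaluations of a single polynomial with nonnegative coefficients. The same polynomial shows that the weight is the best bound obtainable from the shape of the tree and the norms of its labels.

**Keywords:** spectral norm, decision trees, majorants.

## 1 Introduction

Cancellation is what makes a spectral norm hard to compute. For an upper bound we can switch it off, by treating the minus sign as a variable.

THE THEOREM. The spectral norm $L(f)$ adds up the magnitudes of the Fourier coefficients of $f$. Kushilevitz and Mansour [KM] showed that boolean functions of small norm can be learned efficiently, and that the norm of a parity decision tree is at most its number of leaves. Bellare's main theorem ([Be1, Theorem 5.3]; see also [Be2]) allows any boolean labels. It bounds the norm of a tree $T$ by a weight $w(T)$ computed from the norms of those labels.

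WHAT'S KNOWN. The proof in [Be1] has four steps:

1. Multiplying by a parity permutes the spectrum.
2. The norm is subadditive.
3. The norm is submultiplicative, by steps 1 and 2.
4. Steps 2 and 3 give an estimate at each node, which is carried up the tree by induction.

The other standard route writes the tree as a sum over its paths, as Sanders [Sa, §1] does for coset decision trees. This changes step 4 but still relies on steps 2 and 3.

WHAT'S NEW. The proof in §3.1 replaces all four steps by a substitution. It identifies $w(T)$ *exactly*, as the sum of the coefficients of a polynomial that specializes to $T$. No Fourier transform is calculated, and the norm of a product or a subtree is never estimated. The only inequality comes in the last line, when like terms are collected. This also makes it easy to see that the bound is optimal (§4).

APOLOGIA. The original proof is already short, so the saving is modest in absolute terms. It lies in dispensing with the preparatory lemmas. Both proofs ultimately rest on the triangle inequality and on the fact that a product of parities is a parity.

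The tools are old. Identity (2) below is the one Bellare uses. Bounding a series by making its coefficients positive is Cauchy's method of majorants. Evaluating a sign-free arithmetic circuit at the all-ones point is a familiar form of it (see, for example, [OD]). Recording signs in a variable is a version of the standard splitting of a computation into two monotone ones (compare [Va]). My contribution is the observation that Bellare's weight is such a majorant. I do not treat the learning results or the $q$-norms of [Be1].

## 2 Basics

NOTATION. A boolean function maps $\{0,1\}^n$ to $\{-1,+1\}$. For $z\subseteq\{1,\dots,n\}$, the *parity* $\chi_z$ is

$$\chi_z(x)=\prod_{i\in z}y_i,\qquad\text{where } y_i=(-1)^{x_i}.$$

Since $y_i^2=1$, every monomial in $y_1,\dots,y_n$ is a parity.

FOURIER SERIES. The parities are a basis for the real functions on $\{0,1\}^n$. The unique expansion $f=\sum_z\widehat f(z)\chi_z$ is the *Fourier series* of $f$, and we read it as a polynomial in $y_1,\dots,y_n$. The *spectral norm* is $L(f)=\sum_z|\widehat f(z)|$.

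## 3 The Upper Bound

### 3.1 One Polynomial, Two Evaluations

THE MODEL. A *decision tree* $T$ is either a single leaf or a root with two subtrees $T_{-1}$ and $T_1$. Every node, leaves included, is labeled by an arbitrary boolean function. A leaf computes its label. A tree with root label $g$ and two subtrees computes $T(x)=T_{g(x)}(x)$.

THE WEIGHT. A leaf labeled $g$ has weight $L(g)$. For a larger tree with root label $g$, Bellare sets $deg(g)=\frac12[1+L(g)]$ and $w(T)=deg(g)[w(T_{-1})+w(T_1)]$. Written out, this is

$$w(T)=\frac{1+L(g)}2\,w(T_{-1})+\frac{1+L(g)}2\,w(T_1).\tag{1}$$

The function computed by the tree obeys a rule of the same form, as the two cases $g(x)=\pm1$ show:

$$T=\frac{1-g}2\,T_{-1}+\frac{1+g}2\,T_1.\tag{2}$$

MAIN THEOREM. The proof turns (2) into (1).

**Theorem 3.1** [Be1] *Every decision tree $T$ satisfies $L(T)\le w(T)$.*

**Proof:** Write $T$ as a formula in $y_1,\dots,y_n$, using (2) at each internal node and the Fourier series for each label. Treat the $y_i$ as indeterminates and replace each minus sign by a new indeterminate $t$. That is, $1-g$ becomes $1+tg$, and a negative Fourier coefficient $-c$ becomes $tc$. No minus signs remain, so the result is a polynomial $P(t,y)$ with nonnegative coefficients $c_1,\dots,c_m$.

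*Set every variable to $1$.* Each label $g$ becomes $L(g)$, and rule (2) becomes rule (1). So $\sum_j c_j=w(T)$.

*Set $t=-1$ and $y_i=(-1)^{x_i}$.* This restores $T$ and turns each monomial into a parity, up to sign. So $T=\sum_j\pm c_j\chi_{z_j}$ for some sets $z_j$. Collecting like terms,

$$L(T)=\sum_z\Big|\sum_{j:\,z_j=z}\pm c_j\Big|\;\le\;\sum_j c_j=w(T).\qquad\blacksquare$$

AN EXAMPLE. Let the root be labeled $y_1$, and let $T_{-1}$ and $T_1$ be leaves labeled $-1$ and $+1$. Then

$$P=\tfrac12(1+ty_1)\,t+\tfrac12(1+y_1)=\tfrac12\,(t+t^2y_1+1+y_1).$$

The coefficients sum to $w(T)=2$. At $t=-1$ the terms $t$ and $1$ cancel, leaving $T=y_1$, of norm $1$.

### 3.2 Some Applications

PARITY TREES. If every label is $\pm\chi_z$ for some $z$, all labels have norm $1$, so (1) counts the leaves. This recovers the bound of [KM].

AND AND OR. The substitution works for any formula. In the $\pm1$ convention of [Be1],

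$$\mathrm{AND}_z=1-2\prod_{i\in z}\frac{1-y_i}2,\qquad \mathrm{OR}_z=-1+2\prod_{i\in z}\frac{1+y_i}2.$$

Replacing minus signs by $t$ and setting every variable to $1$ gives $3$ in both cases. Both functions therefore have norm at most $3$ and degree at most $2$. This is [Be1, Proposition 4.1], obtained without computing a spectrum.

## 4 A Matching Lower Bound

The last line of the proof of Theorem 3.1 is an equality whenever the $z_j$ are distinct. We can arrange this without changing the data from which the weight is computed.

**Proposition 4.1** *For every decision tree $T$ there is a tree $T^*$ on more variables, with the same shape and the same label norm at each node, such that $L(T^*)=w(T^*)=w(T)$.*

**Proof:** Give each node $v$ its own block of variables $(x^v,u_v)\in\{0,1\}^n\times\{0,1\}$, and replace its label $g_v$ by $g_v^*=(-1)^{u_v}g_v(x^v)$. The Fourier series of $g_v^*$ has the same nonzero coefficients as that of $g_v$, so the label norms and the weight are unchanged. Every parity occurring in this series involves $u_v$.

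Multiply out the polynomial $P$ for $T^*$. A term arises by choosing a leaf, a term of that leaf's label, and, at each proper ancestor $v$ of the leaf, either the constant $1$ or a term of $g_v^*$.

The resulting parity determines all these choices. Its part in block $v$ is empty if no term of $g_v^*$ was chosen. Otherwise that part contains $u_v$ and identifies the chosen term. In particular, the chosen leaf is the only leaf whose block appears. Distinct terms thus give distinct parities, and equality holds. ∎

So no bound that depends only on the shape of the tree and the norms of its labels can improve on Theorem 3.1.

## References

[Be1] Bellare, M., "The Spectral Norm of Finite Functions," Technical Report MIT/LCS/TR-495, MIT (February 1991).

[Be2] Bellare, M., "A Technique for Upper Bounding the Spectral Norm with Applications to Learning," *Proceedings of the 5th Annual Workshop on Computational Learning Theory*, ACM (1992).

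[KM] Kushilevitz, E. and Y. Mansour, "Learning Decision Trees Using the Fourier Spectrum," *SIAM J. Computing* **22**(6), 1331–1348 (1993).

[OD] ODIn Lab, University at Buffalo, manuscript on bag probabilistic databases, appendix on the evaluation of $|C|(1,\dots,1)$, git.odin.cse.buffalo.edu/ODIn/paper-BagRelationalPDBsAreHard (2021).

[Sa] Sanders, T., "Coset Decision Trees and the Fourier Algebra," arXiv:1805.02168.

[Va] Valiant, L., "Negation Can Be Exponentially Powerful," *Theoretical Computer Science* **12**, 303–314 (1980).
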